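# PrivMS-VR: Differentially Private Decentralized Non-Convex Learning beyond the Exponent 4/3, with Tight Utility Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-convex learning over time-varying directed networks in which all messages are public and each of $n$ nodes requires $(\epsilon,\delta)$-differential privacy (DP) for its $J$ samples. Let $\nu\asymp\sqrt{\log(1/\delta)}/(\sqrt nJ\epsilon)$. In a fixed dimension $d$, PrivSGP-VR reaches a squared gradient norm of $\mathcal O(\nu)$, and the best earlier bound without a trusted server is $\mathcal O(\nu^{4/3})$. We give a method, PrivMS-VR, that attains
$$\tilde{\mathcal O}\big(\nu^{\min\{2,\ 4/3+8/(3d)\}}\big)$$
whenever a minimizer lies at bounded distance from the initial point. The exponent exceeds $4/3$ in every dimension and equals the convex exponent $2$ for $d\le4$. For losses with smoothness of order $p$, it rises to $\min\{2,4/3+4p/(3d)\}$. We prove that this exponent is exactly optimal when $d\le 2p$ and for every sufficiently large fixed $d$. The lower bound covers fully interactive protocols with unlimited computation and communication.

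## 1 Introduction

Consider $n$ nodes that jointly train a model $x\in\mathbb R^d$ by solving
$$\min_{x\in\mathbb R^d}f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\frac1J\sum_{j=1}^Jf_i(x;j),\tag{1}$$
where $f_i(\cdot;j)$ is the smooth, possibly non-convex loss of sample $j$ at node $i$. Nobody is trusted, so the exchanged messages must be $(\epsilon_i,\delta_i)$-DP for each node $i$. The utility of an output $\hat x$ is $\mathbb E\|\nabla f(\hat x)\|^2$. It is governed by the noise level
$$\nu\asymp\frac1{nJ}\Big(\sum_{i=1}^n\frac{\log(1/\delta_i)}{\epsilon_i^2}\Big)^{1/2}.$$

Zhu et al. [2024] showed that PrivSGP-VR has utility $\mathcal O(\sqrt d\,\nu)$ over time-varying directed graphs. With an untrusted server, privatizing gradient differences gives $\mathcal O((\sqrt d\,\nu)^{4/3})$ [Lowy et al., 2023]. With a trusted server, the exponent $4/3$ can be beaten by starting from an approximate global minimizer chosen by the exponential mechanism [Lowy et al., 2024]. That mechanism needs the pooled data. We ask how far the exponent can be raised when nobody may see the pooled data. Our contributions are the following.

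- **A better exponent in every dimension.** If a minimizer lies within distance $D$ of the initial point, PrivMS-VR has utility $\tilde{\mathcal O}(D^{4/3}\nu^{\min\{2,4/3+8/(3d)\}})$. It keeps the personalized privacy budgets and the time-varying directed graphs of PrivSGP-VR. With smoothness of order $p\ge d/2$, it reaches the convex rate $\tilde{\mathcal O}(\nu^2)$.
- **A matching lower bound.** For every sufficiently large fixed $d$, no protocol improves the dependence on $\nu$ or $D$ beyond logarithmic factors. The same theorem shows that the dependence on $D$ is necessary: without it, $4/3$ is optimal already in constant dimension.

| Result | Exponent $\gamma$ in the utility $\nu^\gamma$ | Architecture |
|---|---|---|
| PrivSGP-VR [Zhu et al., 2024] | $1$ | decentralized |
| FedProx-SPIDER [Lowy et al., 2023] | $4/3$ | server-client |
| PrivMS-VR, Lipschitz gradients | $\min\{2,\frac43+\frac8{3d}\}$ | decentralized |
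| PrivMS-VR, smoothness of order $p$ | $\min\{2,\frac43+\frac{4p}{3d}\}$ | decentralized |
| Theorem 3(b), large fixed $d$ | at most $\frac43+\frac{4p}{3d}$ | any, with public messages |

*Table 1: Exponents under DP for each node, for fixed $d$ and fixed problem constants. Logarithmic factors are omitted. The last three rows treat $D$ as a constant.*

## 2 Related Works

In the centralized setting, Arora et al. [2023] and Tran and Cutkosky [2022] obtained the exponent $4/3$ by variance reduction. Lowy et al. [2023] and Murata and Suzuki [2023] obtained it in server-client settings. Lowy et al. [2023] also gave a lower bound of the convex order. Lowy et al. [2024] introduced the scheme of a private warm start followed by private SPIDER [Fang et al., 2018], under a radius assumption like ours. It gives exponent $2$ in fixed dimension when one party holds all the data. We follow their scheme, and our second phase is the known private SPIDER method. Our first phase adapts multiscale function estimation, which has been used for private federated regression by Cai et al. [2024].

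Recent decentralized methods address compression [DP-CSGP, 2025], partial communication [Zhou et al., 2026] and heterogeneity [Fan et al., 2026]. We know of no earlier exponent above $4/3$ for general smooth non-convex losses, valid in every dimension, without a trusted party.

Without privacy, oracle lower bounds for stationarity rest on hidden paths and chains [Vavasis, 1993; Bubeck and Mikulincer, 2020; Carmon et al., 2020; Arjevani et al., 2023]. Sharp oracle bounds in fixed dimension have appeared recently [Fixed Dimension, 2027]. Our landscape borrows the hidden-path idea. Oracle bounds do not apply here, since a node knows its losses everywhere. We hide the path across the nodes, in the spirit of Shamir [2014] and Babichenko et al. [2019], and handle interaction with an inequality of Jayram [2009] and Braverman et al. [2016].

## 3 Algorithm Development

**Network Model.** In round $k$, the nodes communicate along a directed graph with edge set $\mathcal E^k$.

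**Assumption 1 (Connectivity).** For some $B$ and every $l\ge0$, the edges $\bigcup_{k=lB}^{(l+1)B-1}\mathcal E^k$ form a strongly connected graph.

A *protocol* is a finite sequence of messages. Each is computed by one node from its own data, its own randomness and the earlier messages, which also determine who speaks. The transcript $\Pi$ is public and includes the output.

**Definition 1 (zCDP [Bun and Steinke, 2016]).** A protocol is $\rho_i$-zCDP for node $i$ if replacing one sample of node $i$ changes the law of $\Pi$ by Rényi divergence at most $\alpha\rho_i$, for every order $\alpha>1$.

Given budgets $\rho_1,\dots,\rho_n$, define
$$\nu^2=\frac2{n^2J^2}\sum_{i=1}^n\frac1{\rho_i}.\tag{2}$$
The problem constants $G,L,p,F^0,D$ used below are specified in Assumptions 2 and 3. Throughout, $c$ and $C$ denote positive constants depending only on $d$ and $p$.

**Private queries over time-varying directed graphs.** A query consists of a public map $\varphi$ from losses to vectors, a bound $\|\varphi\|\le S$, and a budget share $\kappa$. Node $i$ sends
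$$\frac1J\sum_{j=1}^J\varphi\big(f_i(\cdot;j)\big)+\mathcal N\Big(0,\frac{2S^2}{\kappa\rho_iJ^2}\,\mathbb I\Big),$$
and all nodes relay what they receive. By Assumption 1, a message reaches a new node in each window of $B$ rounds until everyone has it. After $(n-1)B$ rounds, all nodes therefore hold the same average of the $n$ messages. Its noise is Gaussian with variance $S^2\nu^2/\kappa$ per coordinate.

**A multiscale warm start.** Let $\mathcal B$ be the ball of radius $D$ around $x^0$, and let $r_j=2^{-j}D$. Put $\mathcal N_0=\{x^0\}$. For $j\ge1$, fix an $r_j$-net $\mathcal N_j\subset\mathcal B$ of size at most $(3\cdot2^j)^d$. Give each $u\in\mathcal N_j$ a parent $u'\in\mathcal N_{j-1}$ within distance $r_{j-1}$. Let $T$ be the largest positive integer with $(3\cdot2^T)^d\le\nu^{-2}$, or $T=0$ if there is none.

Write $\mathcal T_ug$ for the Taylor polynomial of degree $p-1$ of a loss $g$ at $u$. We make $T+1$ queries, each with share $1/(2T+2)$.

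- Query $0$ lists the coefficients of $\mathcal T_{x^0}g-g(x^0)$ in the variable $(x-x^0)/D$. It has $S=C(GD+LD^p)$.
- Query $j\ge1$ lists, for all $u\in\mathcal N_j$, the coefficients of $\mathcal T_ug-\mathcal T_{u'}g$ in the variable $(x-u)/r_j$. By Taylor's theorem, it has $S=CLr_j^p|\mathcal N_j|^{1/2}$.

For $x\in\mathcal B$, take a nearest point $u_T\in\mathcal N_T$ and its ancestors $u_{T-1},\dots,u_0$. Let $\hat f(x)$ be the sum of their noisy polynomials evaluated at $x$.

**Variance-reduced descent.** Starting from a minimizer of $\hat f$, the nodes take gradient steps and mostly query gradient differences. Set
$$\Delta_0=C\log^2(e/\nu)\big(GD\nu+LD^p\nu^{\min\{1,2p/d\}}\big),\qquad\Delta=\min\{F^0,\Delta_0\},\tag{3}$$
$$a=\sqrt d\,\nu,\qquad M=\Big\lceil\Big(\frac{L\Delta}{aG^2}\Big)^{2/3}\Big\rceil,\qquad q=\Big\lfloor\frac1{a\sqrt{2M}}\Big\rfloor,\qquad K=Mq.$$

> **Algorithm 1: PrivMS-VR** (run at every node)
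>
> 1. If $\Delta_0<F^0$, build $\hat f$ and let $x_0$ minimize it over a fixed $D\nu$-net of $\mathcal B$. Otherwise let $x_0=x^0$.
> 2. If $q=0$, output $\hat x=x_0$ and stop.
> 3. For $k=0,\dots,K-1$:
>    - If $q$ divides $k$, let $v_k$ be the answer to the query $\nabla g(x_k)$, with $S=G$ and share $1/(4M)$.
>    - Otherwise let $v_k-v_{k-1}$ be the answer to the query $\nabla g(x_k)-\nabla g(x_{k-1})$, with $S=L\|x_k-x_{k-1}\|$ and share $1/(4K)$.
>    - Set $x_{k+1}=x_k-v_k/(2L)$.
> 4. Output a uniformly random $\hat x\in\{x_0,\dots,x_{K-1}\}$.

## 4 Theoretical Analysis

### 4.1 Convergence Guarantee

**Assumption 2 (Smoothness of Order $p\ge2$).** Every possible sample loss has a gradient that is bounded by $G$ and is $L$-Lipschitz. If the integer $p$ exceeds $2$, its partial derivatives of orders $2,\dots,p-1$ are also $L$-Lipschitz.

**Assumption 3 (Initialization).** The function $f$ attains its minimum $f^*$ within distance $D\ge1$ of $x^0$, and $f(x^0)-f^*\le F^0$.

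The case $p=2$ is the setting of Zhu et al. [2024], with their gradient bound imposed at all points. They also take the minimum to be attained, so a finite $D$ exists, although it does not enter their bound.

**Theorem 1 (Convergence Rate).** *Under Assumptions 1–3, if $\nu\le1$, the output of Algorithm 1 satisfies*
$$\mathbb E\|\nabla f(\hat x)\|^2\le16\big(LG\Delta\,d\nu^2\big)^{2/3}+4G^2d\nu^2,$$
*where $\Delta$ is given by (3).*

*Proof.* See Appendix A. ∎

### 4.2 Privacy and Utility Guarantee

**Theorem 2 (Privacy Guarantee).** *Under Assumption 2, Algorithm 1 is $\rho_i$-zCDP for each node $i$. If $\epsilon_i\le\log(1/\delta_i)$ and $\rho_i=\epsilon_i^2/(9\log(1/\delta_i))$, it is $(\epsilon_i,\delta_i)$-DP for each node $i$.*

*Proof.* Given the earlier messages, a query has sensitivity $2S/J$, so its Gaussian release is $\kappa\rho_i$-zCDP. The shares sum to at most one, and relaying is post-processing. Finally, zCDP parameters add under adaptive composition, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP [Bun and Steinke, 2016]. ∎

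**Corollary 1 (Utility Guarantee).** *Fix $d,p,G,L$. Under the conditions of Theorems 1 and 2,*
$$\mathbb E\|\nabla f(\hat x)\|^2=\tilde{\mathcal O}\Big(D^{2p/3}\,\nu^{\min\{2,\ \frac43+\frac{4p}{3d}\}}\Big),\qquad\nu=\frac1{nJ}\Big(18\sum_{i=1}^n\frac{\log(1/\delta_i)}{\epsilon_i^2}\Big)^{1/2}.$$

*Proof.* Substitute $\Delta\le\Delta_0=\tilde{\mathcal O}(D^p\nu^{\min\{1,2p/d\}})$ into Theorem 1. ∎

**Remark 1.** Since $\Delta\le F^0$, Theorem 1 always gives at least the known rate $(\sqrt d\,\nu)^{4/3}$. For fixed $d$ and $D$, it improves that rate by a power of $\nu$. The gain vanishes once $d$ exceeds order $p\log(1/\nu)$. If the distance to a minimizer is bounded but unknown, the choice $D=\log(e/\nu)$ gives the same exponent for small $\nu$. We optimize utility only and claim no saving in communication.

### 4.3 Tightness of the Utility Bound

**Theorem 3 (Lower Bound).** *Let $G=L=F^0=1$ and $\rho_i=\rho\le1$. Suppose that $\rho J^2\ge1$ and $n\ge n_0(d,p)$. For every protocol that is $\rho$-zCDP for each node, the following hold.*

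*(a) Some instance satisfying Assumptions 2 and 3 with $D=1$ has $\mathbb E\|\nabla f(\hat x)\|^2\ge c\nu^2$.*

*(b) Suppose also that $d\ge1000(p-1)+2$, $\rho J^2\le n^{1/3}$ and $1\le D\le(n\rho J^2)^{1/d}$. Then some instance satisfying Assumptions 2 and 3 has*
$$\mathbb E\|\nabla f(\hat x)\|^2\ge\frac{c\,D^{2p/3}\,\nu^{\frac43+\frac{4p}{3d}}}{\log^2(1/\nu)}.$$

*Proof.* See Appendix B. ∎

**Remark 2.** Part (a) is the familiar convex bound, included for completeness. It makes Corollary 1 tight for $d\le2p$. Part (b) makes it tight for large fixed $d$, and we have not optimized the threshold. At the largest allowed $D$, part (b) reads $\tilde\Omega(\nu^{4/3})$. Hence no bound independent of $D$ can beat $4/3$ in those dimensions.

**Remark 3.** The proof of (b) uses privacy only through a bound $H$ on the mutual information between a node's data and $\Pi$. It therefore also covers $(1,\delta)$-DP with $J=1$ and $\delta=n^{-50}$, up to logarithmic factors. In that case the information density exceeds $\log(2e)$ with probability at most $2\delta$ and is $\mathcal O(n^{49})$ on our instances, so one can take $H=2$.

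## 5 Conclusion

When a minimizer lies at bounded distance, the exponent $4/3$ can be beaten in every fixed dimension without trusting anyone. For Lipschitz gradients, the optimal exponent is $2$ for $d\le4$ and $\frac43+\frac8{3d}$ for $d\ge1002$. We have not determined the optimal exponent in the intermediate dimensions, or proved tightness for networks with $n<(\rho J^2)^3$. The results are theoretical, and we report no experiments.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.
- Y. Babichenko, S. Dobzinski, N. Nisan. The communication complexity of local search. *STOC*, 2019.
- M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016. arXiv:1506.07216.
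- S. Bubeck, D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.
- M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.
- T. Cai, A. Chakraborty, L. Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. arXiv:2406.06755, 2024.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- [DP-CSGP] DP-CSGP: Differentially private stochastic gradient push with compressed communication. arXiv:2512.13583, 2025.
- Y. Fan, W. Luo, J. Zhang. Private decentralized optimization with noise reduction and bias correction. arXiv:2609.27658, 2026.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- [Fixed Dimension] Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959, 2027.
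- T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. *RANDOM*, 2009.
- A. Lowy, A. Ghafelebashi, M. Razaviyayn. Private non-convex federated learning without a trusted server. *AISTATS*, 2023.
- A. Lowy, J. Ullman, S. Wright. How to make the gradients small privately. *ICML*, 2024.
- T. Murata, T. Suzuki. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. *ICML*, 2023.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.
- H. Tran, A. Cutkosky. Momentum aggregation for private non-convex ERM. *NeurIPS*, 2022.
- S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.
- Y. Zhou, K. Xue, E. Chen. Differentially private decentralized nonconvex optimization over time-varying directed networks with partial communication. arXiv:2602.11544, 2026.
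- Z. Zhu, Y. Huang, X. Wang, J. Xu. PrivSGP-VR: Differentially private variance-reduced stochastic gradient push with tight utility bounds. *IJCAI*, 2024. arXiv:2405.02638.

# Appendix

## A Proof of Theorem 1

**Lemma 1 (Warm Start).** *The point $x_0$ satisfies $\mathbb Ef(x_0)-f^*\le\Delta$.*

*Proof.* Only the case $\Delta_0<F^0$ needs an argument. Put $\theta=\min\{1,2p/d\}$. The choice of $T$ gives $2^{-T}\le6\nu^{2/d}$.

Without noise, $\hat f(x)$ telescopes to $\mathcal T_{u_T}f(x)-f(x^0)$. This differs from $f(x)-f(x^0)$ by at most $CLr_T^p\le CLD^p\nu^\theta$.

Since $\|x-u_j\|\le2r_j$, level $j$ contributes noise at most $C$ times its largest noise coordinate, uniformly in $x$. The level has at most $C\nu^{-2}$ coordinates. Their standard deviation is at most $C\sqrt{T+1}\,(GD+LD^p)\nu$ for $j=0$, and at most
$$C\sqrt{T+1}\;LD^p\cdot2^{-jp}\nu|\mathcal N_j|^{1/2}\qquad\text{for }j\ge1.$$
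If $d\le2p$, then $2^{-jp}\nu|\mathcal N_j|^{1/2}\le3^{d/2}\nu$. If $d>2p$, the same quantity is at most $2^{-jp}2^{(j-T)d/2}\le2^{-Tp}\le6^p\nu^\theta$.

Apply the Gaussian maximal inequality and sum over the $T+1\le C\log(e/\nu)$ levels:
$$\mathbb E\sup_{x\in\mathcal B}\big|\hat f(x)-f(x)+f(x^0)\big|\le C\log^2(e/\nu)\,(GD\nu+LD^p\nu^\theta).$$
The excess $f(x_0)-f^*$ is at most twice this supremum plus the net error $GD\nu$. ∎

**Proof of Theorem 1.** We give the standard SPIDER argument. The definition of $M$ implies
$$Ma^2G^2\le(LG\Delta a^2)^{2/3}+a^2G^2,\qquad L\Delta a/\sqrt M\le(LG\Delta a^2)^{2/3}.\tag{4}$$
If $q=0$, then $G^2<2Ma^2G^2$, and (4) gives the claim.

Suppose $q\ge1$, and let $e_k=v_k-\nabla f(x_k)$. Within an epoch of $q$ steps, $e_k$ is a martingale. Its first increment has second moment $4Ma^2G^2$. Each later increment has conditional second moment $4Ka^2L^2\|x_k-x_{k-1}\|^2=Ka^2\|v_{k-1}\|^2$. Since $qKa^2\le1/2$,
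$$\sum_{k<K}\mathbb E\|e_k\|^2\le4KMa^2G^2+\frac12\sum_{k<K}\mathbb E\|v_k\|^2.$$
Smoothness gives
$$f(x_{k+1})\le f(x_k)-\frac1{4L}\Big(\|\nabla f(x_k)\|^2+\frac12\|v_k\|^2-\|e_k\|^2\Big).$$
Summing and using Lemma 1, we obtain $\mathbb E\|\nabla f(\hat x)\|^2\le4L\Delta/K+4Ma^2G^2$. Now use $K\ge\sqrt M/(2\sqrt2\,a)$ and (4). ∎

## B Proof of Theorem 3

Put $x^0=0$, $H=\rho J^2$ and $N=nH=2/\nu^2$. Asymptotic notation refers to $n\to\infty$ with $d,p$ fixed, uniformly in the allowed $H$ and $D$. We write $\mathrm{Hel}$ and $\mathrm{TV}$ for the Hellinger and total variation distances.

### B.1 Important Facts on Protocols

Let the nodes' inputs $\xi_1,\dots,\xi_n$ be independent.

**(F1)** The likelihood of any transcript prefix factors over the nodes. Hence the posterior of $\xi_i$ does not depend on the other nodes' priors, and it changes only when node $i$ speaks. Multiplying node $i$'s prior by a density $\mathcal L$ multiplies the law of $\Pi$ by $\mathbb E[\mathcal L(\xi_i)\mid\Pi]$.

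**(F2)** Changing $j$ samples of one node changes the law of $\Pi$ by KL divergence at most $\rho j^2$ [Bun and Steinke, 2016]. By convexity, $I(\xi_i;\Pi)\le H$. The informations of independent blocks of $\xi_i$ therefore sum to at most $H$. If a block consists of independent signs, with prior mean $b$ and posterior mean $\mathbf m$, Pinsker's inequality gives $\mathbb E\|\mathbf m-b\|_2^2\le2I(\text{block};\Pi)$.

**(F3)** [Braverman et al., 2016, Lemma 2, from Jayram, 2009, Theorem 7.] Let $\mathbb P_0$ and $\mathbb P_1$ be the transcript laws when all inputs have law $\mu_0$ and $\mu_1$, respectively. Let $\mathbb P^{(i)}$ be the law when node $i$ uses $\mu_1$ and the others use $\mu_0$. Then, with an absolute constant $C$,
$$\mathrm{Hel}^2(\mathbb P_0,\mathbb P_1)\le C\sum_i\mathrm{Hel}^2(\mathbb P_0,\mathbb P^{(i)}).$$

### B.2 Proof of Part (a)

Use the losses $c'(\sqrt{1+x_1^2}-\xi x_1/2)$ with $\xi\in\{0,1\}$, where $x_1$ is the first coordinate. They satisfy the assumptions for a small constant $c'$. Let $r=c/\sqrt{n\rho}\le J$. Under $\mu_0$, all samples have $\xi=0$. Under $\mu_1$, a node has $\lceil r\rceil$ ones with probability $r/\lceil r\rceil$, and none otherwise.

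If $r\ge1$, the single-node KL divergence is at most $4\rho r^2$. If $r<1$, the single-node $\chi^2$ divergence is at most $r^2(e^{2\rho}-1)\le7\rho r^2$. By (F3), $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le0.1$ for small $c$.

For large $n$, the network under $\mu_1$ has at least $nr/2$ ones with probability at least $0.9$. Its gradient then differs everywhere from the gradient under $\mu_0$ by at least $c'r/(4J)$. So under one of the two laws, $\|\nabla f(\hat x)\|\ge c'r/(8J)$ with probability at least $0.3$. Since $r^2/J^2=c^2/N$, the claim follows. ∎

### B.3 Supporting Lemmas: The Landscape

Let $m=200(p-1)$. Let $P$ be the power of two with $N^{16/m}\le P<2N^{16/m}$, and put $Q=P^m$ and $\ell=1+\log_2P$. We build a function $\Psi$ to be *maximized*. Fix three smooth functions from $\mathbb R$ to $[0,1]$:

- $\psi$ is even, equals $1$ on $[0,1]$, has $\psi'<0$ on $(1,8)$, and vanishes on $[8,\infty)$.
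- $\chi$ is nondecreasing, equals $0$ on $(-\infty,\frac13]$, and equals $1$ on $[\frac23,\infty)$.
- $\omega$ has compact support in $(0,1)$ and equals $1$ on $[\frac13,\frac23]$.

Define the bump $\Phi_{\lambda,a}(y)=\prod_j\psi((y_j-a_j)/\lambda)$.

A *register* of range $R\in\{1,P\}$ is a variable $y\in\mathbb R^m$ with resolution $r=R/P$. A *secret* is one of the $Q$ points $a\in r\{0,\dots,P-1\}^m$. Let $a[\lambda]$ be $a$ rounded down to multiples of $\lambda$. Define
$$W_a=\Phi_{3r,a},\qquad\Gamma_a=\Phi_{24r,a},\qquad U_a=\sum_{\lambda\in\{r,2r,4r,\dots,R\}}\lambda\,\Phi_{\lambda,a[\lambda]},\qquad Z(y)=-\sum_j\int_0^{\operatorname{dist}(y_j,[0,R])}\chi.$$
Note that $0\le U_a\le2R$, and that $W_a>0$ implies $\Gamma_a=1$. A *direction* means a signed coordinate vector.

**Lemma 2.** *The functions $W_a,\Gamma_a,U_a,Z$ have nonnegative derivative in every direction toward $a$. Moreover:*

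*(i) if $W_a<1$, some direction $e$ toward $a$ has $\partial_e(U_a+Z)\ge c$;*

*(ii) if $W_a\in[\frac14,\frac34]$, some direction $e$ toward $a$ has $\partial_eW_a\ge c$.*

*Proof.* Each bump is coordinatewise unimodal, with $a$ in its flat top. The same holds for $Z$. This proves monotonicity.

For (i), we have $\|y-a\|_\infty>3r$. Move along the farthest coordinate. If its distance exceeds $6R$, then $\partial_eZ=1$. Otherwise some scale satisfies $3\lambda\le\|y-a\|_\infty\le6\lambda$. That scale contributes at least $\psi(7)^{m-1}\min_{[2,7]}|\psi'|$.

For (ii), the gradient of $\Phi_{1,0}$ does not vanish on the compact set $\{\frac14\le\Phi_{1,0}\le\frac34\}$, and $r\le1$. ∎

A *puzzle* of size $S$ is a triple of smooth functions: a public part $\Psi^0$, a secret part $\Psi^1$ with values in $[0,S]$, and a key $\mathcal K$ with values in $[0,1]$. We require:

> $(*)$ Wherever $\mathcal K<1$, some direction $e$ has $\partial_e(\Psi^0+\Psi^1)\ge c$ and $\partial_e\mathcal K\ge0$.

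By Lemma 2, $(Z,U_z,W_z)$ is a puzzle of size $2$ for every secret $z$ of range $1$. We call it a *basic puzzle*.

**Chaining puzzles.** Take puzzles $(\Psi^0,\Psi^1_t,\mathcal K_t)$, $t=1,\dots,k$, on common variables and of size $\mathcal O(R)$. Add a clock $s\in\mathbb R$ and two registers $y^0,y^1$ of range $R$. Take new secrets $a_1,\dots,a_k$, and write $W_t,\Gamma_t,U_t$ for the functions of $a_t$ in register $y^{t\bmod2}$. Put $W_0=\Gamma_0=1$ and $U_0=0$.

For a large constant $A$, let $\tau=s/(AR)$, $\chi_t=\chi(\tau-t)$ and $\omega_t=\omega(\tau-t)$. Define $\phi(s)$ by $\phi(0)=0$ and $\phi'=1-\chi_{k+3}$. Set
$$V=(1-\chi_1)+\sum_{t=1}^{k-1}(\chi_t-\chi_{t+1})W_t+\chi_kW_k,$$
$$E=\sum_{t=1}^k\omega_t\big(\Psi_t^1+\Gamma_{t-1}\mathcal K_tU_t+\Gamma_tU_{t-1}\big)+\chi_{k+1}\Gamma_kU_k,$$
$$\tilde\Psi=\Psi^0+Z(y^0)+Z(y^1)-s+2\phi V+E,\qquad\tilde{\mathcal K}=\chi_{k+2}W_k.\tag{5}$$
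Thus the clock is pushed forward near the current secret and backward away from it. Solving puzzle $t$ activates a slope toward $a_t$.

**Lemma 3.** *The function $\tilde\Psi$, with key $\tilde{\mathcal K}$ and public part $\Psi^0+Z(y^0)+Z(y^1)-s+2\phi(1-\chi_1)$, is a puzzle of size $\mathcal O(kR)$.*

*Proof.* The size bound is immediate from (5). The windows $\omega_t$ have disjoint supports, so $|\partial_sE|\le\frac14$ for large $A$. Also,
$$\partial_s\tilde\Psi=-1+2\phi'V+2\phi\,\partial_sV+\partial_sE.$$
At each clock value, each new register involves at most one secret, and all its factors $W,\Gamma,U$ have nonnegative coefficients. Moving that register toward its secret therefore decreases no term. We verify $(*)$ in three cases. In the first two, $\tilde{\mathcal K}$ vanishes locally, so any direction of ascent suffices.

*Case 1: $\tau-t\in[\frac13,\frac23]$ for some $1\le t\le k$.* Here $\omega_t=1$ and $V=(1-\chi_t)W_{t-1}+\chi_tW_t$. If $W_{t-1}$ and $W_t$ are both $0$ or both $1$, then $|\partial_s\tilde\Psi|\ge\frac34$. Otherwise one of the following holds.

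- $W_t>0$ and $W_{t-1}<1$. Then $\Gamma_t=1$, and Lemma 2(i) applies to $a_{t-1}$.
- $W_{t-1}>0$ and $W_t<1$. Then $\Gamma_{t-1}=1$. If $\mathcal K_t=1$, Lemma 2(i) applies to $a_t$. If $\mathcal K_t<1$, the direction supplied by puzzle $t$ gives $\partial_e\tilde\Psi=\partial_e(\Psi^0+\Psi_t^1)+U_t\,\partial_e\mathcal K_t\ge c$.

*Case 2: any other $\tau\le k+2$.* Here $V=W_t$ for one $t$, and $\partial_sV=0$. If $W_t\notin[\frac14,\frac34]$, then $|\partial_s\tilde\Psi|\ge\frac14$. Otherwise $t\ge1$ and $\phi\ge1$, so Lemma 2(ii) applies.

*Case 3: $\tau>k+2$.* Here $V=W_k$ and $E=\Gamma_kU_k$.

- If $W_k=0$, decreasing $s$ has slope $1$ and leaves $\tilde{\mathcal K}$ unchanged.
- If $0<W_k<1$, then $\Gamma_k=1$. Lemma 2(i) gives a direction of ascent, which does not decrease $\tilde{\mathcal K}$.
- If $W_k=1$ and $\tilde{\mathcal K}<1$, then $\tau<k+3$. Increasing $s$ has slope $1$ and does not decrease $\tilde{\mathcal K}$. ∎

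**The final landscape.** We apply Lemma 3 twice, with an integer $k_2$ chosen below.

1. For each $t\le k_2$, chain $P$ basic puzzles with secrets $z_{t,1},\dots,z_{t,P}$. Use $R=1$ and new secrets $a_{t,1},\dots,a_{t,P}$. This gives a puzzle of size $\mathcal O(P)$.
2. Chain these $k_2$ puzzles, using $R=P$ and new secrets $a_1,\dots,a_{k_2}$.

From now on, $k=Pk_2$. The result $\Psi=\Psi^0+\Psi^1$ uses $5m+2\le d$ coordinates and ignores the rest. Its public part vanishes at $0$, is at most $CP$, and has bounded derivatives of orders $1,\dots,p$. Also $0\le\Psi^1\le Ck$, and
$$\|\nabla\Psi(x)\|\ge c\quad\text{unless}\quad W_{a_{k_2}}(x)=1.\tag{6}$$

Expanding (5), $\Psi^1$ is a sum of $\mathcal O(k)$ *terms*. Each is a fixed function of the clocks times at most three factors $W,\Gamma,U$, of which at most one is a $U$. The $k$ terms containing some $U_{z_{t,l}}$ are the *hints*. Every other term has a factor $W$ or $\Gamma$, and we say that it is *gated* by the secret of each such factor. Two properties can be read off (5).

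**(G1)** Each secret gates at most four terms. Indeed, $z_{t,l}$ gates one. A chain secret gates three in its own chain, and $a_{t,P}$ gates one more through the key.

**(G2)** Fix $(t,l)$, and call the following secrets *downstream*: $z_{t,l}$, the $a_{t,l'}$ with $l'\ge l$, and the $a_{t'}$ with $t'\ge t$. Apart from hint $(t,l)$, every term that involves a downstream secret is gated by a downstream secret.

### B.4 The Hard Data Distribution

We choose a large constant $C_0$, then small constants $c_w$, $c_1$ and $c_0$, in this order. Set
$$w=c_wDN^{-1/d}\le1,\qquad h=w^p,\qquad\eta=c_0(h/N)^{1/3},\qquad k_2=\lfloor c_1h/(\eta P)\rfloor,\qquad\beta=2\eta P^{p-1}.$$
The hypotheses give $n\ge N^{3/4}$, $P^{p-1}=\Theta(N^{0.08})$ and $cN^{-0.335}\le\eta\le N^{-1/3}$. Consequently,
$$\frac{c_1h}{2\eta}\le k=\mathcal O(N^{1/3}),\qquad n\beta^4=o(1),\qquad\eta P^{p+1}\ell^2=o(1),\qquad\ell\sqrt{\frac{\log N}n}=o(\eta).\tag{7}$$

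**Atoms.** In each term, expand the factor $U$, if present, into its $\ell$ bumps. Then let the center of each factor range over all its possible values. The resulting functions $g_u$ are the *atoms* of the term, and they do not depend on the secrets. Given the list $\theta$ of all secrets, each term is the sum of at most $\ell$ *active* atoms. Put $b_u=\eta\lambda^{1-p}$ for a hint atom of scale $\lambda$, and $b_u=1/(2\ell)$ for every other atom. The values $b_u$ of the active atoms of one hint sum to at most $\beta$.

**Pits.** Fix $\lceil C_0N\rceil$ bumps $\Phi_{w,v}$ on $\mathbb R^d$ with disjoint supports inside the ball of radius $D$. This is possible for small $c_w$.

**Losses.** A vector $\xi$ has one sign for each atom and each pit, at most $N^{49}$ signs in total. It defines the loss
$$-\frac1{C_2\ell}\Big(\eta\Psi^0+\sum_u\xi_u\frac\eta{b_u}g_u+2h\sum_v\xi_v\Phi_{w,v}\Big).\tag{8}$$
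For each partial derivative of order at most $p$, the absolute values of the summands in the two sums add up to $\mathcal O(\ell)$ at every point. To see this, note that only $\mathcal O(1)$ terms are present at a point, each with $\mathcal O(1)$ atoms per scale. The contributions are as follows.

- Hints contribute $\mathcal O(1)$ per scale.
- The terms of the outer $2\phi V$ contribute $\mathcal O(\eta k\ell)=\mathcal O(\ell)$.
- The other gated terms contribute $\mathcal O(\eta P^{p+1}\ell^2)=o(1)$.
- Pits contribute $\mathcal O(1)$.

For a large constant $C_2$, all losses (8) thus satisfy Assumption 2 with $G=L=1$, and every average of them has initial gap at most $1$.

**The law of the signs.** Draw all secrets and a pit $v^*$ independently and uniformly. Given these, the nodes draw independent vectors $\xi_i$, and node $i$ holds $J$ copies of the corresponding loss. The signs of different terms, and of the pits, are independent, with the following laws.

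- The signs of a hint are independent. The mean is $b_u$ for an active atom and $0$ otherwise.
- The signs of a gated term have density $1+\frac1{2\ell}\sum_{u\text{ active}}\xi_u$ relative to the uniform law.
- The pit signs are independent. The mean is $\frac12$ for $v^*$ and $0$ otherwise.

By Hoeffding's inequality, a union bound and (7), with probability $1-o(1)$,
$$-C_2\ell f=\eta\Psi+h\,\Phi_{w,v^*}+o(\eta),\tag{9}$$
uniformly in both value and gradient. For small $c_1$, we have $\eta\Psi\le h/4$ everywhere. On the ball of radius $D$, we have $\eta\Psi\ge-C\eta D\ge-h/4$. So under (9), $f$ attains its minimum in the support of $\Phi_{w,v^*}$, and Assumption 3 holds.

### B.5 Proof of Part (b)

**Proof Sketch.** The protocol cannot find the pit (Step 1), so it must find the last secret. Once a hint is erased, everything downstream of it is undetectable (Step 2). Erasing a hint goes unnoticed until the protocol has gathered enough information about that hint's signs (Step 3). Each of the $k$ hints therefore costs information of order $\eta^{-2}$, which exceeds the total budget (Step 4).

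Suppose that the protocol has utility at most $c_3\eta^2/\ell^2$ on every valid instance, for a small constant $c_3$. By Markov's inequality, (6) and (9), with probability at least $0.9$ either $\hat x$ lies in the support of $\Phi_{w,v^*}$ or $W_{a_{k_2}}(\hat x)=1$. We derive a contradiction. This proves the theorem, because $\eta^2\asymp(D^pN^{-1-p/d})^{2/3}$.

**Step 1: Removing the pit.** Let $\mu_\theta$ be the input law with all pit signs made uniform. Under it, let $\mathbf m_{i,v}$ be the posterior mean of node $i$'s sign for pit $v$. Planting $v$ at node $i$ alone gives the transcript the likelihood ratio $1+\mathbf m_{i,v}/2$. By (F2), $\sum_{i,v}\mathbb E\,\mathbf m_{i,v}^2\le2N$.

By (F3), planting a uniformly random pit at all nodes therefore changes the transcript by average squared Hellinger distance $\mathcal O(1/C_0)$. For large $C_0$, the average total variation is at most $0.1$. Under $\mu_\theta$, the output is independent of $v^*$ and hits its support with probability $o(1)$. Hence
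$$\Pr_{\mu_\theta}\big[W_{a_{k_2}}(\hat x)=1\big]\ge0.7.\tag{10}$$
Here and below, probabilities are also averaged over the secrets.

**Step 2: Downstream terms are undetectable.** Fix a hint $j=(t,l)$ with secret $z=z_{t,l}$. Split $\theta=(\theta',\theta'')$, where $\theta''$ lists the downstream secrets, and condition on $\theta'$. Obtain $\mu_0$ from $\mu_\theta$ by making uniform the signs of every term that involves $\theta''$. Then $\mu_0$ does not depend on $\theta''$, and
$$\mu_\theta=\mu_0\cdot\mathcal L^{\rm hint}\cdot\mathcal L^{\rm gate}.$$
The first density concerns the signs $\xi^{(j)}$ of hint $j$. The second concerns the affected gated terms.

Let $\Pi'$ be any stopped transcript whose stopping rule does not depend on $\theta''$. Put $O_i=(\Pi',\xi_i^{(j)})$. Starting with all nodes under $\mu_0$, let $\mathrm{tv}_i$ be the total variation change in the law of $O_i$ when node $i$'s prior is multiplied by $\mathcal L^{\rm gate}$. We claim that
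$$\sum_i\mathbb E_{\theta''}\,\mathrm{tv}_i=o(1).\tag{11}$$

Let $g$ be the posterior density under $\mu_0$ of node $i$'s affected gated signs, given $O_i$. Densities, norms and the inner products in this step refer to the uniform law. By (F2) and the chain rule, $\mathbb E\langle g,\log g\rangle\le H$. Put $\vartheta=N^{-5/4}$ and $\bar g=\min\{g,e^{1/\vartheta}\}$. Then
$$\mathbb E\big[1-\langle\bar g,1\rangle\big]\le\vartheta\,\mathbb E\langle g,\log_+g\rangle\le\vartheta(H+1),\qquad\|\bar g\|_{1+\vartheta}\le e.$$
It follows that
$$\mathrm{tv}_i=\mathbb E\big(1-\langle g,\mathcal L^{\rm gate}\rangle\big)_+\le\vartheta(H+1)+\mathbb E\big|\langle\bar g,\mathcal L^{\rm gate}-1\rangle\big|.\tag{12}$$

Expand $\mathcal L^{\rm gate}=\sum_S\alpha_S(\theta'')\prod_{u\in S}\xi_u$. The coefficient $\alpha_S$ is $(2\ell)^{-|S|}$ if $S$ consists of active atoms from distinct terms, and $0$ otherwise. Put $\bar\alpha_S=\mathbb E_{\theta''}\alpha_S$. By (G1) and (G2), the event $\alpha_S\ne0$ fixes at least $|S|/4$ independent downstream secrets. With $k'=\mathcal O(k)$ the number of affected terms, we get
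$$\bar\alpha_S\le Q^{-|S|/4},\qquad\sum_{|S|=r}\bar\alpha_S\le\binom{k'}r.$$
The hypercontractive inequality [O'Donnell, 2014] states that the Fourier coefficients of $\bar g$ satisfy $\sum_S\vartheta^{|S|}\hat{\bar g}(S)^2\le\|\bar g\|_{1+\vartheta}^2$. By Cauchy–Schwarz,
$$\mathbb E_{\theta''}\big|\langle\bar g,\mathcal L^{\rm gate}-1\rangle\big|\le\sum_{S\ne\emptyset}\bar\alpha_S|\hat{\bar g}(S)|\le e\Big[\big(1+Q^{-1/4}/\vartheta\big)^{k'}-1\Big]^{1/2}=\mathcal O(N^{-29/24}).$$
The last step uses $Q\ge N^{16}$ and (7). Summing (12) over $i$ proves (11).

**Step 3: Stopping before the hint is noticed.** Let $b(z)$ be the mean vector of $\xi^{(j)}$ when the secret is $z$. For a uniform secret $z'$, define the seminorm
$$|\mathbf v|_*^2=\mathbb E_{z'}\big(b(z')^\top\mathbf v\big)^2.$$
The active atom at scale $\lambda$ is uniform among $\lambda^{-m}$ choices. By Minkowski's inequality,
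$$|\mathbf v|_*\le\beta\|\mathbf v\|_\infty,\qquad|\mathbf v|_*\le\sum_\lambda\eta\lambda^{1-p+m/2}\|\mathbf v\|_2\le2\eta\|\mathbf v\|_2.\tag{13}$$

Let $\mathbf m_i$ be the current posterior mean of $\xi_i^{(j)}$, computed under $\mu_0$. For a small absolute constant $\kappa_0$, stop the protocol as soon as $\sum_i|\mathbf m_i|_*^2\ge\kappa_0$, or at its end. Call the stopped transcript $\Pi'$. Given $\theta'$, this is again a protocol. By (F1) and (13), the sum is at most $\kappa_0+\beta^2$ when it stops.

We have $|\mathcal L^{\rm hint}-1-b(z)^\top\xi^{(j)}|\le\beta^2$. Multiplying only node $i$'s prior by $\mathcal L^{\rm hint}$ thus changes the law of $\Pi'$ by $\chi^2$ divergence at most $2\,\mathbb E_{\mu_0}|\mathbf m_i|_*^2+2\beta^4$, on average over $z$. Multiplying it also by $\mathcal L^{\rm gate}$ causes a further total variation change of at most $2\,\mathrm{tv}_i$, because $\mathcal L^{\rm hint}\le2$ is a function of $O_i$.

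Let $\mathbb P_0'$ and $\mathbb P'_\theta$ be the laws of $\Pi'$ when all nodes use $\mu_0$ and $\mu_\theta$, respectively. By (F3), (7) and (11),
$$\mathbb E_{\theta''}\mathrm{Hel}^2(\mathbb P'_0,\mathbb P'_\theta)\le C\kappa_0+o(1).$$
We fix $\kappa_0$ so that, for large $n$,
$$\mathbb E_{\theta''}\mathrm{TV}(\mathbb P_0',\mathbb P_\theta')\le0.1.\tag{14}$$

Consider the event that the threshold $\kappa_0$ is reached or the protocol ends with $W_{a_{k_2}}(\hat x)=1$. It is determined by $(\theta,\Pi')$. By (10) and (14), it has probability at least $0.6$ under $\mu_0$. Under $\mu_0$, however, the output is independent of $a_{k_2}$, so $W_{a_{k_2}}(\hat x)=1$ has probability at most $7^m/Q=o(1)$. Thus the threshold is reached with probability at least $0.5$ under $\mu_0$.

**Step 4: Adding the costs of all hints.** The reference law $\mu_0$ depends on the hint, so we first return to the common law $\mu_\theta$. Let $\mathbf m_i^\theta$ be the posterior mean of $\xi_i^{(j)}$ given $\Pi'$ under $\mu_\theta$.

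Let $\mathrm d_i$ be the total variation distance between the posteriors of $\xi_i^{(j)}$ under the priors $\mu_0$ and $\mu_0\mathcal L^{\rm gate}$. The expected distance between conditional laws is at most twice the distance between the joint laws, so $\mathbb E_{\mu_0}\mathrm d_i\le2\,\mathrm{tv}_i$. Reweighting by $\mathcal L^{\rm hint}=1+\mathcal O(\beta)$ moves a posterior by a further $\mathcal O(\beta)$. By (F1), (13) and $\|b(z)\|_\infty\le\beta$,
$$\big|\mathbf m_i^\theta-b(z)-\mathbf m_i\big|_*\le C\beta(\beta+\mathrm d_i).$$
By (7) and (11), the squares of these quantities sum to $o(1)$ in expectation under $\mu_0$. Step 3 then shows that the event
$$\sum_i\big|\mathbf m_i^\theta-b(z)\big|_*^2\ge\kappa_0/4$$
has probability at least $0.4$ under $\mu_0$. This event is determined by $(\theta,\Pi')$, so by (14) it has probability at least $0.3$ under $\mu_\theta$. Data processing, (F2) and (13) now give, under $\mu_\theta$,
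$$\sum_iI\big(\xi_i^{(j)};\Pi\mid\theta\big)\ge\frac12\,\mathbb E\sum_i\big\|\mathbf m_i^\theta-b(z)\big\|_2^2\ge\frac{\kappa_0}{200\,\eta^2}.$$

This holds for each of the $k$ hints under the same law, and their sign blocks are independent given $\theta$. Summing over the hints and using (F2) and (7),
$$N=nH\ge\frac{k\kappa_0}{200\,\eta^2}\ge\frac{c_1\kappa_0h}{400\,\eta^3}=\frac{c_1\kappa_0}{400\,c_0^3}\,N.$$
Neither $c_1$ nor $\kappa_0$ depends on $c_0$. Choosing $c_0$ small gives the contradiction. ∎
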